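\documentclass[envcountsect]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}

\newcommand{\rat}{{\mathbb Q}}
\newcommand{\real}{{\mathbb R}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\MeanPayoff}{{\sf MeanPayoff}}
\newcommand{\DiscSum}{{\sf DiscSum}}
\newcommand{\Top}{{\sf top}}
\newcommand{\Bot}{{\sf bot}}
\newcommand{\freq}{{\sf freq}}
\newcommand{\sign}{{\sf sign}}

\begin{document}

\pagestyle{plain}

\title{On Memoryless Quantitative Objectives\\ beyond Weighted Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Discounted sum and mean-payoff are the standard payoff functions for games on
finite graphs, and both give the two players memoryless optimal strategies.
Chatterjee, Doyen and Singh showed that essentially no other weighted average
with bounded coefficients does so. We study the same question for payoff
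functions that are not assumed to have any particular form.

Call a payoff function robust if appending one reward to a long cycle hardly
changes the value of the cycle. We prove that a robust memoryless function,
normalized on constant sequences, is either a nonlinear discounted sum or, on
ultimately periodic plays, a nonlinear mean-payoff. Without robustness, we
classify the memoryless functions that commute with positive affine changes of
the rewards. On ultimately periodic plays, and up to the choice among tied
quantiles, they form four explicit families with at most two parameters each:
one of discounted type, two of mean-payoff type, and one of parity type.
\end{abstract}

\section{Introduction}

In a quantitative game on a finite graph, two players build an infinite path, and
a payoff function turns the rewards $w=w_0w_1\dots$ on the path into a number that
one player maximizes and the other minimizes. Most of the theory concerns two
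functions~\cite{Sha53,EM79}:
\[
\DiscSum_\lambda(w)=(1-\lambda)\sum_{i\geq 0}\lambda^i w_i,
\qquad
\MeanPayoff(w)=\liminf_{n\to\infty}\frac1n\sum_{i<n}w_i .
\]
Both are \emph{memoryless}: in every game, each player has a strategy that looks
only at the current state and is optimal from all states. In other respects they
are opposites. The discounted sum is continuous, so a long prefix almost
determines it, while the mean-payoff ignores every prefix.

Chatterjee, Doyen and Singh~\cite{CDS11} asked why these two functions are so
central, and whether there are others that are equally simple. They considered the
weighted averages $\liminf_n \sum_{i\leq n}c_iw_i/\sum_{i\leq n}c_i$ and found, for
bounded coefficients, no further memoryless function. Weighted averages are built
from linear forms, however, and this leaves open how much of the conclusion is due
to memorylessness and how much to linearity.

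In this paper we remove linearity. Some hypothesis has to replace it, since
memoryless objectives can be built from any totally ordered group~\cite{Koz22}.
We consider two hypotheses, neither of which prescribes a formula. Throughout,
the constant sequence $aaa\dots$ is assumed to have value~$a$. A payoff function is
\emph{robust} if the effect of appending one reward to a cycle tends to zero with
the length of the cycle, uniformly over each finite set of rewards. It is
\emph{unit-free} if it commutes with the maps $x\mapsto\alpha x+\beta$,
$\alpha>0$, as all weighted averages do. We prove the following.
\begin{enumerate}
\item A robust memoryless function is either continuous, and then it is a
discounted sum with nonlinear discounting maps, or it ignores the prefixes of
ultimately periodic words, and then each of its strict threshold objectives is a
mean-payoff objective on these words, after a relabelling of the rewards.
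The description is exact (Theorem~\ref{thm:robust}).

\item On ultimately periodic words, a unit-free memoryless function is one of the
following: a discounted sum with two discount factors, a mean that balances $p$th
powers of the deviations, a quantile of the recurring rewards, or a convex
combination of $\limsup$ and $\liminf$. All these cases occur
(Theorem~\ref{thm:unit}). No robustness, continuity, measurability or
monotonicity in the rewards is assumed. When a cycle has several quantiles of the
given level, the theorem does not say which one is chosen.
\end{enumerate}

By the first result, the split between discounting and averaging does not come
from linearity. Robust functions can combine the two behaviours, as
$(\DiscSum_\lambda+\MeanPayoff)/2$ does, but memorylessness forbids every such
combination. The second result lists the further simple functions that were sought
in~\cite{CDS11}. Their games turn out to be discounted, mean-payoff and parity
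games, so that these three classical families arise from a single invariance
requirement. Within the list, two numerical identities single out the ordinary
discounted sum and mean-payoff (Corollary~\ref{cor:linear}).

Gimbert and Zielonka~\cite{GZ05} characterized memoryless functions by two
closure conditions and reduced the question to one-player games; we use both
ideas. Explicit descriptions are known for special classes. On infinite graphs,
parity is the only prefix-independent memoryless winning condition~\cite{CN06}.
On finite graphs, Kozachinskiy~\cite{Koz21} proved that the \emph{continuous}
memoryless functions are the nonlinear discounted sums. Barczy and
P\'ales~\cite{BP24}, following P\'ales~\cite{Pal82}, characterized the means that
appear in our mean-payoff case among \emph{symmetric} functions of finite samples.
Each side of our dichotomy thus has a precedent. What we add is that one of the
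two sides must occur, and that symmetry follows from the hypotheses; it fails for
general prefix-independent memoryless objectives~\cite{Koz22}. The individual
functions in the second result are known from other fields. Discounting with two
factors appears in Wakai's model of utility smoothing~\cite{Wak08}, and the means
of power type are the $L_p$-quantiles of statistics~\cite{Chen96}. Related
axiomatizations, for monotone functionals of probability distributions and under
continuity assumptions, are given in~\cite{SS98,BB15}.

\section{Definitions}

\noindent{\bf Words.}
Rewards belong to a field $\F$, which is either $\rat$ or $\real$. All infinite
words are assumed to contain only finitely many distinct rewards. A word is
\emph{regular} (ultimately periodic) if it has the form $xu^\omega$ with $x,u$
finite and $u$ nonempty. In a word, $a^n$ stands for $n$ copies of $a$. The word
$vu$ is a \emph{rotation} of $uv$. We write $\freq(u)$ for the distribution of the
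letters of $u$, and we apply arithmetic operations to words letter by letter.

\smallskip\noindent{\bf Game graphs and strategies.}
A \emph{game graph} has a finite set $Q$ of states, each owned by player~1 or
player~2, and a finite set $E\subseteq Q\times\F\times Q$ of edges, with at least
one edge leaving every state. A \emph{strategy} of a player selects an outgoing
edge after each finite path that ends in a state of that player. It is
\emph{memoryless} if the selection depends only on that state. A state $q$ and
strategies $\sigma,\pi$ of the two players determine a play, whose sequence of
rewards we denote by $w(q,\sigma,\pi)$.

\smallskip\noindent{\bf Payoff functions, optimal strategies.}
A \emph{payoff function} $\phi$ maps infinite words to $\real\cup\{\pm\infty\}$.
It is \emph{memoryless} if every game graph has memoryless strategies
$\sigma^*,\pi^*$ that are \emph{optimal}, meaning that
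\[
\phi(w(q,\sigma,\pi^*))\leq\phi(w(q,\sigma^*,\pi^*))\leq\phi(w(q,\sigma^*,\pi))
\]
for all states $q$ and all strategies $\sigma,\pi$. As in~\cite{GZ05}, the same
pair has to be optimal from every state. Two memoryless functions that agree on
regular words give the same values and the same optimal memoryless strategies in
every game. They can differ on other words, as the $\liminf$ and $\limsup$
versions of mean-payoff do.

The value of a cycle $u$ is $M(u)=\phi(u^\omega)$. We say that $\phi$ is
\begin{itemize}
\item \emph{normalized} if $M(a)=a$ for every reward $a$;
\item \emph{robust} if $M$ is finite and, for every finite $A\subseteq\F$ and
$\varepsilon>0$, there is an $n$ such that $\abs{M(ua)-M(u)}<\varepsilon$ for all
$a\in A$ and all $u\in A^+$ with $\abs u\geq n$;
\item \emph{unit-free} if it is normalized and
$\phi(\alpha w+\beta)=\alpha\phi(w)+\beta$ for all regular $w$ and all
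$\alpha,\beta\in\F$ with $\alpha>0$;
\item \emph{continuous} if its restriction to $A^\omega$ is real-valued and
continuous in the product topology, for every finite $A\subseteq\F$;
\item \emph{prefix-independent} if $\phi(aw)=\phi(w)$ for all rewards $a$ and all
\emph{regular} $w$.
\end{itemize}
By iteration, robustness also applies when a word of bounded length is appended.
The \emph{dual} of $\phi$ is $w\mapsto-\phi(-w)$. Passing to the dual exchanges
the players and preserves all the properties above, including memorylessness.

The first lemma collects instances of the monotonicity and selectivity conditions
of~\cite{GZ05}. The word ``between'' always allows equality.

\begin{lemma}\label{lem:basic}
Let $\phi$ be memoryless, and let $x,y$ be finite words.
\begin{enumerate}
\item[(a)] If $v,w$ are regular and $\phi(xv)<\phi(xw)$, then $\phi(yv)\leq\phi(yw)$.
\item[(b)] If $w$ is regular and $u$ is nonempty, then $\phi(uw)$ is between $M(u)$ and $\phi(w)$.
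\item[(c)] If $U$ is a finite set of nonempty words and $w\in U^\omega$, then $\phi(xw)$
is between $\min_{u\in U}\phi(xu^\omega)$ and $\max_{u\in U}\phi(xu^\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let paths labelled $x$ and $y$ lead to a state at which player~1 chooses
once between two disjoint lassos labelled $v$ and $w$. The optimal memoryless
strategy must choose $w$, and it is also optimal from the start of $y$. For (b),
take a state with a cycle labelled $u$ and an exit to a lasso labelled $w$. For
(c), let a path labelled $x$ lead to a state with one cycle for each $u\in U$. In
the last two graphs, give all states first to player~1 and then to player~2.
\qed
\end{proof}

By (c), a normalized memoryless function assigns to each word a value between its
least and greatest reward. For the converse directions we use the following
result; see also \cite[Theorem~3]{GZ16}.

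\begin{lemma}[\cite{GZ05}]\label{lem:lift}
If optimal memoryless strategies for $\phi$ exist in all game graphs owned
entirely by player~1 and in all game graphs owned entirely by player~2, then $\phi$
is memoryless.
\end{lemma}

\section{Robust Payoff Functions}\label{sec:robust}

We first define the two forms that a robust memoryless function can take.

A payoff function $\phi$ is a \emph{generalized discounted sum} if for every finite
$A\subseteq\F$ there are a nonempty compact set $K\subseteq\real$ and continuous
nondecreasing maps $f_a:K\to K$ ($a\in A$) and $g:K\to\real$ with the following
property. For every $w\in A^\omega$, the nested sets
$f_{w_0}\circ\dots\circ f_{w_n}(K)$ shrink to a single point $\psi(w)$, and
$\phi(w)=g(\psi(w))$. The ordinary discounted sum has
$f_a(x)=(1-\lambda)a+\lambda x$ and $g(x)=x$.

A \emph{weighting} is a family of maps $\ell_t:\F\to\real$ ($t\in\real$) such that,
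for every finitely supported probability distribution $\nu$ on $\F$, there is a real
number $m(\nu)$ with
\[
\sum_a\nu(a)\ell_t(a)>0\ \text{ for } t<m(\nu),
\qquad
\sum_a\nu(a)\ell_t(a)<0\ \text{ for } t>m(\nu).
\]
Its \emph{generalized mean-payoff} is the function $xu^\omega\mapsto m(\freq(u))$
on regular words. The ordinary mean-payoff has $\ell_t(a)=a-t$.

\begin{theorem}\label{thm:robust}
Let $\phi$ be a normalized, robust and memoryless payoff function. Then exactly one
of the following holds.
\begin{enumerate}
\item $\phi$ is a generalized discounted sum.
\item On regular words, $\phi$ is the generalized mean-payoff of a weighting
$(\ell_t)$, and for all $t\in\real$ and all regular $w$,
\[
\phi(w)>t\iff\MeanPayoff\big(\ell_t(w_0)\,\ell_t(w_1)\dots\big)>0 .
\]
\end{enumerate}
Conversely, every generalized discounted sum is robust and memoryless, and every
generalized mean-payoff extends to a robust memoryless payoff function.
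\end{theorem}

\paragraph{Remark.}
Robustness cannot be omitted. The function $w\mapsto\sup_i w_i$ is normalized and
memoryless, but it is neither continuous nor prefix-independent.

\smallskip
The main step is to show that $\phi$ is continuous or prefix-independent. We then
identify $\phi$ in each case.

\subsection{The dichotomy}

In this subsection $\phi$ is normalized, robust and memoryless. We measure how far
a prefix can move the value of a constant sequence. For a reward $c$, let
\[
\Top(c)=\sup_{y\in\F^*}\phi(yc^\omega),\qquad
\Bot(c)=\inf_{y\in\F^*}\phi(yc^\omega).
\]
Both are infinite for the discounted sum, and both equal $c$ for the mean-payoff.

\begin{lemma}\label{lem:cont}
If $\Top(c)=+\infty$ and $\Bot(c)=-\infty$ for every reward $c$, then $\phi$ is
continuous.
\end{lemma}

\begin{proof}
Let $A$ be finite, let $b=\max A$, and choose a reward $c<\min A$ and a word $y$
with $\phi(yc^\omega)>b$. Let $z\in A^+$. Since $\phi(c^\omega)<\phi(zb^\omega)$,
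Lemma~\ref{lem:basic}(a) gives $\phi(yzb^\omega)\geq\phi(yc^\omega)>b$. Hence
$M(yz)>b$ by Lemma~\ref{lem:basic}(b). For every $a\in A$,
Lemma~\ref{lem:basic}(a) now gives
\[
\phi(za^\omega)\leq\phi(z(yz)^\omega)=M(zy).
\]
By Lemma~\ref{lem:basic}(c) and the dual argument, there are words $y,y'$ that do
not depend on $z$ and satisfy
\[
M(zy')\leq\phi(zw)\leq M(zy)\qquad\text{for all } z\in A^+,\ w\in A^\omega .
\]
Apply robustness to $A$ together with the letters of $y$ and $y'$. The difference
between the two bounds tends to $0$ as $\abs z\to\infty$.
\qed
\end{proof}

The next two lemmas show that one finite bound propagates to all rewards, in both
directions.

\begin{lemma}\label{lem:floor}
If $b$ and $c$ are rewards with $b>\Top(c)$, then $\Bot(b)\geq c$.
\end{lemma}

\begin{proof}
Suppose that $\phi(yb^\omega)<c$, and let $n\geq1$. As
$\phi(b^nc^\omega)\leq\Top(c)<\phi(b^\omega)$, Lemma~\ref{lem:basic}(a) gives
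$\phi(yb^nc^\omega)\leq\phi(yb^\omega)<c$. Thus $M(yb^n)<c$ by
Lemma~\ref{lem:basic}(b). Using Lemma~\ref{lem:basic}(a) again,
\[
M(b^ny)=\phi(b^n(yb^n)^\omega)\leq\phi(b^nc^\omega)\leq\Top(c).
\]
But $M(b^ny)$ tends to $b$ by robustness, a contradiction.
\qed
\end{proof}

Robustness concerns only the end of a cycle. In the following proof, a reward
added at the front of a suitable cycle is cancelled by a bounded number of rewards
added at its end.

\begin{lemma}\label{lem:noraise}
If $\Top(c)<+\infty$, then $\phi(aw)\leq\max(\phi(w),\Top(c))$ for every reward $a$
and every regular word $w$.
\end{lemma}

\begin{proof}
Let $s=\max(\phi(w),\Top(c))$. By Lemma~\ref{lem:basic}(b) we may assume $a>s$.
Fix a reward $d<c$. For each $n\geq1$, robustness gives $M(d^ma^n)<c$ for all
large $m$. For such $m$ and every finite word $x$, Lemma~\ref{lem:basic}(a) yields
\begin{equation}\label{eq:low}
\phi(x(a^nd^m)^\omega)=\phi(xa^n(d^ma^n)^\omega)\leq\phi(xa^nc^\omega)\leq s .
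\end{equation}
Fix $k\geq1$ such that \eqref{eq:low} holds for $n=1$, $m=k$ and all $x$.

Let $0<\varepsilon<(a-s)/2$. Choose $n\geq 1$ such that, over the alphabet $\{a,d\}$,
appending at most $k$ letters to a word of length at least $n$ changes $M$ by less
than $\varepsilon$. The sequence $M(a^nd^m)$, $m=0,1,\dots$, starts above
$s+2\varepsilon$, moves in steps smaller than $\varepsilon$, and is eventually at
most $s$ by \eqref{eq:low}. So some word $z=a^nd^m$ satisfies
\[
s+\varepsilon<M(z)\leq s+2\varepsilon .
\]
Then $M(za)>s\geq\phi(w)$, and Lemma~\ref{lem:basic}(a) gives
\[
\phi(aw)\leq\phi(a(za)^\omega)=M(az)<M(azd^k)+\varepsilon .
\]
Now $(azd^k)^\omega=a^n(ad^k\cdot d^ma^n)^\omega$. By Lemma~\ref{lem:basic}(c) with
$U=\{ad^k,d^ma^n\}$, and by the choice of $k$,
\[
M(azd^k)\leq\max\big(\phi(a^n(ad^k)^\omega),\,M(z)\big)\leq s+2\varepsilon .
\]
Hence $\phi(aw)<s+3\varepsilon$ for all small $\varepsilon>0$.
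\qed
\end{proof}

\begin{lemma}\label{lem:dichotomy}
The function $\phi$ is continuous or prefix-independent.
\end{lemma}

\begin{proof}
If $\phi$ is not continuous, then by Lemma~\ref{lem:cont} and duality we may assume
that $\Top(c_0)<+\infty$ for some $c_0$. Applying Lemma~\ref{lem:noraise} one letter
at a time, we get $\Top(c)\leq\max(c,\Top(c_0))<+\infty$ for every reward $c$.

Given a reward $a$ and a regular word $w$, choose rewards $c\geq\phi(w)$ and
$b>\Top(c)$. By Lemma~\ref{lem:floor}, $\Bot(b)\geq c$. The dual of
Lemma~\ref{lem:noraise} gives
\[
\phi(aw)\geq\min(\phi(w),\Bot(b))=\phi(w).
\]
Since $\Bot(b)$ is finite, the whole argument also applies to the dual of $\phi$,
and this gives the reverse inequality.
\qed
\end{proof}

\subsection{Continuous functions}

This case is due to Kozachinskiy~\cite[Theorem~6.3]{Koz21}. We include a short
proof of the form that we use.

\begin{lemma}[\cite{Koz21}]\label{lem:koz}
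A payoff function is continuous and memoryless if and only if it is a generalized
discounted sum. Such a function is robust.
\end{lemma}

\begin{proof}
Let $\phi$ be continuous and memoryless, and let $A$ be finite. The function
$\psi(w)=\sum_{x\in A^*}(2\abs A)^{-\abs x}\phi(xw)$ is continuous on $A^\omega$, so
its image $K$ is compact. Regular words are dense, so Lemma~\ref{lem:basic}(a)
holds for all $v,w\in A^\omega$. Therefore $\psi(v)\leq\psi(w)$ if and only if
$\phi(xv)\leq\phi(xw)$ for all $x\in A^*$. It follows that $f_a(\psi(w))=\psi(aw)$
and $g(\psi(w))=\phi(w)$ define nondecreasing maps on $K$. They are continuous
because $\psi:A^\omega\to K$ is a quotient map. The sets
$f_{w_0}\circ\dots\circ f_{w_n}(K)=\psi(w_0\dots w_nA^\omega)$ shrink to $\psi(w)$.

Conversely, a generalized discounted sum is continuous, hence uniformly continuous
on each $A^\omega$. It is robust since $u^\omega$ and $(ua)^\omega$ share the prefix
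$u$. In a game graph with rewards in $A$, Tarski's theorem gives $X\in K^Q$ such
that $X(q)$ is the maximum (for player~1) or minimum (for player~2) of $f_a(X(q'))$
over the edges $(q,a,q')$. Let each player fix an edge attaining this extremum in
each state. On a play $q_0q_1\dots$ with rewards $w$ in which player~1 follows these
edges, $X(q_0)\leq f_{w_0}\circ\dots\circ f_{w_n}(X(q_{n+1}))$ for all $n$. Thus
$\phi(w)\geq g(X(q_0))$. Player~2 ensures the reverse inequality in the same way.
\qed
\end{proof}

\subsection{Prefix-independent functions}\label{sec:cuts}

A \emph{cut} over an alphabet $C$ is a partition $C^+=P\cup N$ such that $P$ and
$N$ are both closed under concatenation and rotation. If $\phi$ is memoryless and
prefix-independent, then by Lemma~\ref{lem:basic}(c)
\begin{equation}\label{eq:cyclic}
M(uv)=M(vu)\quad\text{and}\quad M(uv)\text{ is between }M(u)\text{ and }M(v).
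\end{equation}
So each set $P=\{u\mid M(u)>t\}$ defines a cut (compare~\cite{Koz22}).

We show that, under a finiteness condition, a cut is given by real weights on the
letters, except on words of weight zero. The argument follows the classical proof
of H\"older's theorem on ordered groups~\cite{Fuchs63}; weights for total orders on
strings were studied in~\cite{MS97}. We do not use robustness until the proof of
Theorem~\ref{thm:robust}, so the lemmas also serve in Section~\ref{sec:unit}.

Fix a cut. For nonempty words, write $u\preceq v$ if $ux\in P$ implies $vx\in P$ for
all $x\in C^*$. This is a preorder, $P$ is upward closed for it, and by rotation
$u\preceq v$ implies $xuy\preceq xvy$.

\begin{lemma}\label{lem:swap}
The preorder $\preceq$ is total. For all nonempty $u,v$ and $n\geq1$, the word
$(uv)^n$ lies between $u^nv^n$ and $v^nu^n$. In particular, $uv\in P$ if and only if
$u^nv^n\in P$.
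\end{lemma}

\begin{proof}
If $ux,vy\in P$ and $vx,uy\in N$, then $ux\cdot vy$ is in $P$ and its rotation
$xv\cdot yu$ is in $N$. This is impossible, which proves totality. One can pass from
$u^nv^n$ to $(uv)^n$, and then to $v^nu^n$, by replacing factors $uv$ by $vu$. All
these steps go up if $uv\preceq vu$, and all go down otherwise. Finally, the two
extreme words are rotations of each other.
\qed
\end{proof}

For letters $a\in P$ and $d\in N$, define the \emph{exchange rate}
\[
\theta(a,d)=\sup\{\,j/i\mid i\geq1,\ j\geq0,\ a^id^j\in P\,\}\in[0,\infty].
\]

\begin{lemma}\label{lem:rate}
Let $a,a'\in P$ and $d,d'\in N$ be letters.
\begin{enumerate}
\item[(a)] The word $a^id^j$ is in $P$ if $j/i<\theta(a,d)$, and in $N$ if $j/i>\theta(a,d)$.
\item[(b)] We have $\theta(a,d)\,\theta(a',d')=\theta(a',d)\,\theta(a,d')$, provided that
neither side is a product of $0$ and $\infty$.
\item[(c)] A word containing $a$ is in $P$ if $\theta(a,e)=\infty$ for all its letters
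$e\in N$. A word containing $d$ is in $N$ if $\theta(e,d)=0$ for all its letters $e\in P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:swap}, the side of $a^id^j$ depends only on $j/i$, and
appending $d$ to a word of $N$ gives a word of $N$.

(b) By symmetry, it suffices to exclude that the left side is larger. In that case
there are positive rationals $r_1<\theta(a,d)$, $r_2<\theta(a',d')$ and
$r_3>\theta(a',d)$ with $r_1r_2/r_3>\theta(a,d')$. Choose positive integers
$i,j,k,l$ with $j/i=r_1$, $l/k=r_2$ and $j/k=r_3$, so that $l/i=r_1r_2/r_3$. By (a),
the word $a^id^j\cdot(a')^k(d')^l$ is in $P$ and its rotation
$d^j(a')^k\cdot(d')^la^i$ is in $N$, a contradiction.

(c) Rotate the word into the form $ax$, and let $e$ be a $\preceq$-least letter in
it. Then $ae^{\abs x}\preceq ax$, and $ae^{\abs x}\in P$ whether $e$ is in $P$ or in
$N$. For the second claim, use a $\preceq$-greatest letter.
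\qed
\end{proof}

For $\ell:C\to\real$, the \emph{weight} $\ell(u)$ of a word is the sum of the
weights of its letters.

\begin{lemma}\label{lem:weights}
Let $b\in P$ and $c\in N$ be letters such that $\theta(a,c)<\infty$ for all letters
$a\in P$, and $\theta(b,d)>0$ for all letters $d\in N$. Define
\[
\ell(a)=\theta(a,c)\quad(a\in P),\qquad
\ell(d)=-\theta(b,c)/\theta(b,d)\quad(d\in N),
\]
where division by $\infty$ gives $0$. Then $\ell(b)>0>\ell(c)$, every word of
positive weight is in $P$, and every word of negative weight is in $N$.
\end{lemma}

\begin{proof}
The hypotheses give $0<\theta(b,c)<\infty$, so $\ell(b)>0$ and $\ell(c)=-1$. Letters
of $P$ have nonnegative weight and letters of $N$ have nonpositive weight. This
settles the words whose letters are all on one side. Next consider $a^id^j$ with
$a\in P$, $d\in N$, $i,j\geq1$ and nonzero weight. The numbers $\ell(a)$ and
$\ell(d)$ are not both zero, so Lemma~\ref{lem:rate}(b) applies and gives
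\[
\theta(a,d)=\theta(a,c)\,\theta(b,d)/\theta(b,c)=\ell(a)/\abs{\ell(d)}\in[0,\infty].
\]
Calling a power of a letter a \emph{block}, we conclude from
Lemma~\ref{lem:rate}(a) that the lemma holds for all words with at most two blocks.

Now let $\ell(u)<0$, and let $L$ be the largest absolute weight of a letter of $u$.
We claim that a word $z$ over the letters of $u$ is in $N$ if it has at most $k$
blocks and $\ell(z)<-kL$. We use induction on $k$, the case $k=0$ being vacuous. If
all letters of $z$ have negative weight, then $z\in N$. Otherwise $z$ has adjacent
blocks $a^i$ and $d^j$, in some order, with $\ell(a)\geq0>\ell(d)$. Choose a factor
$y$ at their junction as follows. If $\ell(a^id^j)<0$, take all of $a^i$ and the
fewest $d$'s that make the weight negative. Otherwise take all of $d^j$ and the most
$a$'s that leave the weight negative. In both cases $-L\leq\ell(y)<0$, so $y\in N$.
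Deleting $y$ from $z$ leaves at most $k-1$ blocks and weight less than $-(k-1)L$,
hence a word of $N$. Reinserting $y$ amounts to a concatenation and two rotations.
Thus $z\in N$, which proves the claim.

Write $u=u_1\dots u_k$. By Lemma~\ref{lem:swap} and induction on $k$, for each $n$ we
have $u^n\preceq z$, where $z$ is the product of the blocks $u_1^n,\dots,u_k^n$ in
some order. For large $n$, $\ell(z)=n\ell(u)<-kL$. Then $z\in N$, so $u^n\in N$ and
$u\in N$. The argument for positive weight is symmetric, as it uses only the
two-block case and Lemma~\ref{lem:swap}.
\qed
\end{proof}

The last lemma is a quantitative version of a construction
of Kozachinskiy~\cite[Proposition~3]{Koz22}.

\begin{lemma}\label{lem:extend}
If $M:\F^+\to\real$ satisfies \eqref{eq:cyclic}, then there is a memoryless payoff
function $\phi$ with $\phi(xu^\omega)=M(u)$ for all regular words $xu^\omega$.
\end{lemma}

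\begin{proof}
Let $\phi(w)$ be the supremum of $\inf_iM(y_i)$ over all factorizations
$w=xy_1y_2\dots$ with nonempty $y_i$. Consider a play with rewards $w$ in a game
graph, and let $I$ be the smallest interval containing the $M$-values of the simple
cycles reachable from its first state. A closed walk that is not simple splits,
after a rotation, into two shorter closed walks. So by \eqref{eq:cyclic} all
reachable closed walks have their value in $I$. Cutting the play at the visits to a
recurring state shows that $\phi(w)\geq\min I$. In any factorization, some
$y_i\dots y_j$ labels a closed walk, so $\phi(w)\leq\max I$. Applied to a lasso, this
gives $\phi(xu^\omega)=M(u)$.

In a one-player graph, take a simple cycle whose value is best for the owner. Follow
it, and move to it along shortest paths from all states that can reach it. The
remaining states are closed under successors, and we repeat the construction there.
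The resulting memoryless strategy obtains the best reachable simple cycle from every
state, so it is optimal. We conclude by Lemma~\ref{lem:lift}.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:robust}]
The two cases exclude each other, since $\phi(0^n1^\omega)$ tends to $0$ in the first
and equals $1$ in the second. By Lemmas~\ref{lem:dichotomy} and~\ref{lem:koz}, it
remains to treat a prefix-independent $\phi$, and to prove the converse for
generalized mean-payoffs.

Fix $t\in\real$ and rewards $b>t>c$, and consider the cut with $P=\{u\mid M(u)>t\}$.
For every reward $a$, robustness gives $c^ka\in N$ and $b^ka\in P$ for large $k$.
So Lemma~\ref{lem:weights} applies; call its weights $\ell_t$. If $M(u)>t$, then
$u^nc\in P$ for large $n$ by robustness. Hence $n\ell_t(u)+\ell_t(c)\geq0$, and
$\ell_t(u)>0$. Together with Lemma~\ref{lem:weights}, this shows that
\begin{equation}\label{eq:threshold}
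M(u)>t\iff\ell_t(u)>0 ,
\end{equation}
which is the equivalence in the theorem.

We check that $(\ell_t)$ is a weighting. Let $\nu$ be a finitely supported
distribution, and put $H(t)=\sum_a\nu(a)\ell_t(a)$. We claim that there are no $s<t$
with $H(s)\leq0\leq H(t)$. Otherwise, let $z_n$ be a word containing each reward $a$
exactly $\lceil n\nu(a)\rceil$ times. Then $\ell_s(z_n)$ is bounded above and
$\ell_t(z_n)$ is bounded below. Take rewards $b,c$ with $\ell_t(b)>0>\ell_s(c)$. By
\eqref{eq:threshold} there is a $k$ such that $M(z_nb^k)>t$ and $M(z_nc^k)\leq s$ for
all $n$. This contradicts robustness and proves the claim. By \eqref{eq:threshold},
$H$ is positive below the support of $\nu$ and nonpositive above it. The claim now
shows that $m(\nu)=\sup\{t\mid H(t)\geq0\}$ is finite and has the required property.
By \eqref{eq:threshold} again, $m(\freq(u))=M(u)$.

Conversely, given a weighting, put $M(u)=m(\freq(u))$. This function satisfies
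\eqref{eq:cyclic} because $\ell_t(uv)=\ell_t(u)+\ell_t(v)$, so
Lemma~\ref{lem:extend} gives a memoryless extension. On the distributions over a
finite set $A$, the map $m$ is continuous, since the strict signs at
$t=m(\nu)\pm\varepsilon$ persist near $\nu$. By compactness it is uniformly
continuous. As $\freq(ua)$ and $\freq(u)$ differ by at most $1/\abs u$ in each
coordinate, the extension is robust.
\qed
\end{proof}

\section{Unit-Free Payoff Functions}\label{sec:unit}

We now drop robustness and require instead that the payoff does not depend on the
unit and origin in which rewards are measured. Write $x_+=\max(x,0)$. For
$\lambda,\mu\in[0,1]$ and a reward $a$, let
\begin{equation}\label{eq:f}
f_a(x)=a+\lambda\,(x-a)_+-\mu\,(a-x)_+ .
\end{equation}
Thus a future that is better than the current reward is discounted by $\lambda$, and
a worse one by~$\mu$. If $\lambda,\mu<1$, these maps are contractions, and we define
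the \emph{two-rate discounted sum}
\[
D_{\lambda,\mu}(w)=\lim_{n\to\infty}f_{w_0}\circ\dots\circ f_{w_n}(x),
\]
which does not depend on $x$. It is nondecreasing in $\lambda$ and nonincreasing in
$\mu$. We can therefore put $D_{1,\mu}=\lim_{\lambda\uparrow1}D_{\lambda,\mu}$ for
$\mu<1$, and $D_{\lambda,1}=\lim_{\mu\uparrow1}D_{\lambda,\mu}$ for $\lambda<1$. For
example, $D_{\lambda,\lambda}=\DiscSum_\lambda$, while $D_{1,0}$ and $D_{0,1}$ are the
supremum and the infimum of the rewards.

\begin{theorem}\label{thm:unit}
Let $\phi$ be a unit-free memoryless payoff function. Then one of the following
descriptions holds, with fixed parameters, for all regular words $w=xu^\omega$.
\begin{enumerate}
\item $\phi(w)=D_{\lambda,\mu}(w)$, where $\lambda,\mu\in[0,1]$ are not both $1$.
\item $\phi(w)$ is the unique solution $t$ of
\[
\tau\sum_i(u_i-t)_+^{\,p}=(1-\tau)\sum_i(t-u_i)_+^{\,p},
\]
where $0<p<\infty$ and $0<\tau<1$.
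\item $\phi(w)$ is a $\tau$-quantile of $u$, where $0<\tau<1$. That is,
\[
\#\{i\mid u_i<\phi(w)\}\leq\tau\abs u\leq\#\{i\mid u_i\leq\phi(w)\}.
\]
\item $\phi(w)=\eta\limsup_iw_i+(1-\eta)\liminf_iw_i$, where $0\leq\eta\leq1$.
\end{enumerate}
Conversely, each description, with any choice of its parameters, is met by a
unit-free memoryless payoff function.
\end{theorem}

\paragraph{Remark.}
The four families lead to familiar games. In Family~1, $f_a$ is the maximum (if
$\lambda\geq\mu$) or the minimum (if $\lambda\leq\mu$) of the maps
$(1-\lambda)a+\lambda x$ and $(1-\mu)a+\mu x$. For $\lambda,\mu<1$ this is a
discounted game in which one player also chooses between two discount factors.
In Family~2, and for the least quantile in Family~3, the objective $\phi>t$ is a
mean-payoff objective after relabelling. The mean-payoff itself has $p=1$ and
$\tau=\frac12$.

In Family~4, rank each reward $a$ by $\max(\eta(a-t),(1-\eta)(t-a))$, breaking ties
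in favour of rewards $a\leq t$. Then $\phi>t$ says that the highest-ranked recurring
reward exceeds $t$, which is a parity objective. Every parity objective arises in
this way: take $\eta=\frac12$ and $t=0$, and give priority $k\geq1$ the reward $k$ if
$k$ is even and $-k$ if $k$ is odd.

\subsection{The classification}

We first show that two numbers determine the effect of every prefix.

\begin{lemma}\label{lem:recursion}
Let $\phi$ be unit-free and memoryless, and put $\lambda=\phi(01^\omega)$ and
$\mu=-\phi(0(-1)^\omega)$. Then $\lambda,\mu\in[0,1]$, and $\phi(aw)=f_a(\phi(w))$ for
all rewards $a$ and regular words $w$, with $f_a$ as in \eqref{eq:f}. Unless
$\lambda=\mu=1$, these two numbers determine $\phi$ on regular words.
\end{lemma}

\begin{proof}
The bounds follow from Lemma~\ref{lem:basic}(c). Since $\phi$ is unit-free,
$\phi(ar^\omega)=f_a(r)$ for every reward $r$. If $r<\phi(w)<r'$ with $r,r'\in\F$, then
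Lemma~\ref{lem:basic}(a) gives $f_a(r)\leq\phi(aw)\leq f_a(r')$. The recursion follows
by continuity of $f_a$.

It remains to determine $M(u)$, which is a fixed point of
$f_{u_1}\circ\dots\circ f_{u_k}$ for $u=u_1\dots u_k$. If $\lambda,\mu<1$, the fixed
point is unique. If $\lambda=1>\mu$, then $f_a(x)\geq x$, with equality only for
$x\geq a$. So $M(u)\geq\max_iu_i$, and equality holds by Lemma~\ref{lem:basic}(c). If
$\mu=1>\lambda$, then dually $M(u)=\min_iu_i$.
\qed
\end{proof}

\begin{lemma}\label{lem:unitpi}
A unit-free, memoryless and prefix-independent function belongs to Family~2, 3 or~4.
\end{lemma}

\begin{proof}
Consider the cut over $\F\setminus\{0\}$ with $P=\{u\mid M(u)>0\}$. For any nonempty
word $u$ and any $t\in\F$ that is not a letter of $u$,
\begin{equation}\label{eq:shift}
M(u)>t\iff u-t\in P .
\end{equation}
Such $t$ are dense in $\real$. Let $a>0>d$. The word $a^id^j$ is the image of $1^i0^j$
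under $x\mapsto(a-d)x+d$, so it is in $P$ exactly when
$M(1^i0^j)>1/(1+a/\abs d)$. Hence $\theta(a,d)=\rho(a/\abs d)$ for a nondecreasing
function $\rho$ from the positive elements of $\F$ to $[0,\infty]$.
Lemma~\ref{lem:rate}(b), with $a=s$, $d=-1$, $a'=r$ and $d'=-r/s'$, gives
\begin{equation}\label{eq:rho}
\rho(s)\rho(s')=\rho(r)\rho(r')\qquad\text{whenever } ss'=rr',
\end{equation}
unless one side is a product of $0$ and $\infty$. We distinguish two cases.

\smallskip
1. Suppose that $\rho$ is finite and positive at two points $s_0<s_1$. By
\eqref{eq:rho}, $\rho(ss_1/s_0)\rho(s_0)=\rho(s)\rho(s_1)$ for all $s$. So $\rho$ is
finite and positive at $s_0(s_1/s_0)^k$ for every integer $k$, and by monotonicity
everywhere. Then $\rho/\rho(1)$ is multiplicative and nondecreasing, hence a power
function. We can thus write $\rho(s)=\frac{\tau}{1-\tau}s^p$ with $0<\tau<1$ and
$0\leq p<\infty$.

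Apply Lemma~\ref{lem:weights} with $b=1$ and $c=-1$. After multiplication by
$1-\tau$, the weight of $a>0$ is $\tau\abs a^p$ and the weight of $d<0$ is
$-(1-\tau)\abs d^p$. The weight of $u-t$ is then
\[
H_u(t)=\tau\sum_{u_i>t}\abs{u_i-t}^p-(1-\tau)\sum_{u_i<t}\abs{u_i-t}^p .
\]
For $t$ as in \eqref{eq:shift}, we get $H_u(t)\geq0$ if $t<M(u)$, and $H_u(t)\leq0$ if
$t>M(u)$. If $p>0$, then $H_u$ is continuous and strictly decreasing, so $M(u)$ is its
zero. This is Family~2. If $p=0$, then $H_u(t)=\tau\abs u-\#\{i\mid u_i<t\}$ for these
$t$. Letting $t$ tend to $M(u)$ from each side gives Family~3.

\smallskip
2. Otherwise there is an $s^*\in[0,\infty]$ such that $\rho=0$ below $s^*$ and
$\rho=\infty$ above $s^*$. Let $b$ and $c$ be the greatest and least letters of a word
$u$, so that $c\leq M(u)\leq b$. Let $t$ be as in \eqref{eq:shift}, with $c<t<b$. If
$(b-t)/(t-c)>s^*$, then $\theta(b-t,e)=\infty$ for all negative letters $e$ of $u-t$,
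and $M(u)>t$ by Lemma~\ref{lem:rate}(c). If $(b-t)/(t-c)<s^*$, then
$\theta(e,c-t)=0$ for all positive letters $e$ of $u-t$, and $M(u)\leq t$. Therefore
$M(u)=\eta b+(1-\eta)c$ with $\eta=1/(1+s^*)$. This is Family~4.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:unit}]
We begin with the converse. For $\lambda,\mu<1$, the function $D_{\lambda,\mu}$ is a
generalized discounted sum with $K=[\min A,\max A]$, so it is memoryless by
Lemma~\ref{lem:koz}. It is unit-free because $f_a(a)=a$ and
$f_{\alpha a+\beta}(\alpha x+\beta)=\alpha f_a(x)+\beta$. Both properties pass to
pointwise limits of sequences of payoff functions. Indeed, a game graph has finitely
many pairs of memoryless strategies, and a pair that is optimal for infinitely many
terms is optimal for the limit. This covers Family~1.

In the other families, choose the least quantile for Family~3. The function $M$ then
commutes with positive affine maps, is invariant under rotation, and has $M(a)=a$.
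The condition $M(u)>t$ reads, respectively,
\begin{gather*}
H_u(t)>0,\qquad \#\{i\mid u_i\leq t\}<\tau\abs u,\\
\max_i\eta(u_i-t)>\max_i(1-\eta)(t-u_i).
\end{gather*}
Each of these conditions, and its negation, is preserved by concatenation. So
\eqref{eq:cyclic} holds, and Lemma~\ref{lem:extend} applies.

Now let $\phi$ be unit-free and memoryless, with $\lambda,\mu$ as in
Lemma~\ref{lem:recursion}. If they are not both $1$, then $D_{\lambda,\mu}$ is a
unit-free memoryless function with the same two numbers, so it agrees with $\phi$ on
regular words. If $\lambda=\mu=1$, then every $f_a$ is the identity. Thus $\phi$ is
prefix-independent, and Lemma~\ref{lem:unitpi} completes the proof.
\qed
\end{proof}

\subsection{Consequences}

Optimal strategies depend only on how a payoff function ranks the plays. For real
rewards, it is enough to require that this ranking be independent of the units.

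\begin{corollary}\label{cor:ranking}
Let $\F=\real$, and let $\phi$ be real-valued and memoryless. Suppose that
$\phi(v)\leq\phi(w)$ is equivalent to $\phi(\alpha v+\beta)\leq\phi(\alpha w+\beta)$, for
all regular $v,w$, all $\alpha>0$ and all $\beta$. Then $\phi$ is constant, or on
regular words it is a strictly monotone transform of a function from
Theorem~\ref{thm:unit}.
\end{corollary}

\begin{proof}
Positive affine maps act transitively on pairs $a<b$, so $h(a)=\phi(a^\omega)$ is
constant or strictly monotone. If $h$ is constant, so is $\phi$, by
Lemma~\ref{lem:basic}(c). Otherwise, replacing $\phi$ by the memoryless function
$-\phi$ if needed, assume that $h$ is increasing. Put
$\chi(w)=\sup\{a\mid h(a)\leq\phi(w)\}$, which is finite by Lemma~\ref{lem:basic}(c).
The function $\chi$ is unit-free, and it is memoryless because it is a nondecreasing
function of $\phi$.

Let $w$ be regular and $a=\chi(w)$. Then
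$h(a+\beta-\varepsilon)\leq\phi(w+\beta)\leq h(a+\beta+\varepsilon)$ for all real
$\beta$ and all $\varepsilon>0$. If $\phi(w)\neq h(a)$, then
$\phi(w+\beta)\neq h(a+\beta)$ for all $\beta$, so $h$ is discontinuous everywhere.
This is impossible for a monotone function. Hence $\phi(w)=h(\chi(w))$.
\qed
\end{proof}

Two instances of additivity suffice to recover the classical functions.

\begin{corollary}\label{cor:linear}
A unit-free memoryless function agrees on regular words with $\MeanPayoff$ or with
some $\DiscSum_\lambda$, $0\leq\lambda<1$, if and only if
\[
M(10)+M(01)=1\quad\text{and}\quad M(100)+M(010)+M(001)=1 .
\]
\end{corollary}

\begin{proof}
The classical functions satisfy both identities. In Family~1, solving
$M(10)=f_1(M(01))$ and $M(01)=f_0(M(10))$ gives
\begin{equation}\label{eq:two}
M(10)+M(01)=1+\frac{\lambda-\mu}{1-\lambda\mu},
\end{equation}
so the first identity forces $\lambda=\mu$. In the other families the identities say
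that $M(10)=\frac12$ and $M(100)=\frac13$. In Family~2 this gives $\tau=\frac12$ and
$p=1$. Family~3 would need both $\tau=\frac12$ and $\tau=\frac23$, and Family~4 would
need both $\eta=\frac12$ and $\eta=\frac13$.
\qed
\end{proof}

For real rewards, the identities hold whenever the restrictions of $M$ to $\real^2$
and $\real^3$ are differentiable at the origin, since a positively homogeneous
function that is differentiable at the origin is linear.

The next corollary applies to every memoryless function that is a $\liminf$ of
linear forms whose coefficients sum to $1$. This includes the weighted averages with
unbounded coefficients, which the theorems of~\cite{CDS11} do not cover.

\begin{corollary}
Let $\phi$ be unit-free and memoryless, with $\phi(v+w)\geq\phi(v)+\phi(w)$ for all
regular $v,w$. On regular words, $\phi$ is $D_{\lambda,\mu}$ with $\lambda\leq\mu$, or a
member of Family~2 with $p=1$ and $\tau\leq\frac12$, or $w\mapsto\liminf_iw_i$.
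\end{corollary}

\begin{proof}
For Family~1, use \eqref{eq:two}. In the other families, summing over the $k$
rotations of a cycle gives $M(10^{k-1})\leq1/k$ and $M((-1)0^{k-1})\leq-1/k$. The
first bound forces $\eta=0$ in Family~4, and the second excludes Family~3. In
Family~2 both values have absolute value $\Theta(k^{-1/p})$. Hence $p=1$, and then
$\tau=M(10)\leq\frac12$.
\qed
\end{proof}

\subsection{Tied quantiles}

The $\tau$-quantile of $u$ is unique unless $\tau\abs u$ is an integer. So the
parameters in Theorem~\ref{thm:unit} determine $\phi$ on regular words, except in
Family~3 with rational $\tau$. The following example shows that the choice in that
case can depend on the order of the rewards on the cycle.

Let $u=u_1\dots u_k$, and let $t$ be a real number that is not a letter of $u$. Put
\[
h_i=\sum_{j\leq i}\sign(u_j-t),\qquad
\Delta_t(u)=\Big(h_k,\ \sum_{i=1}^k2^{h_i}(u_i-t)\Big).
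\]
As $t$ grows, $h_k$ does not increase. It vanishes on at most one gap between
consecutive rewards, and there the second coordinate decreases. Hence $\Delta_t(u)$
is lexicographically positive below a certain median $M(u)$ of $u$, and negative above
it. The function $M$ commutes with positive affine maps. When $h_k=0$, a rotation
multiplies the second coordinate by a power of~$2$. Under concatenation the first
coordinates add, and if both vanish, so that the heights $h_i$ are unchanged, the
second coordinates add as well. Thus $M$ satisfies \eqref{eq:cyclic}, and
Lemma~\ref{lem:extend} gives a unit-free memoryless function. For this function,
\[
M(1,3,-1,-1)=1\qquad\text{and}\qquad M(3,1,-1,-1)=\tfrac79 .
\]

\smallskip\noindent{\em Open question.}
By Lemma~\ref{lem:extend}, a rule for choosing among tied quantiles is admissible
exactly when it commutes with positive affine maps and satisfies \eqref{eq:cyclic}.
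We do not know whether these rules can also be listed with finitely many real
parameters.

\begin{thebibliography}{99}

\bibitem{BP24}
M.~Barczy and Zs.~P\'ales.
Axiomatic characterisation of generalized $\psi$-estimators.
arXiv:2409.16240, 2024.

\bibitem{BB15}
F.~Bellini and V.~Bignozzi.
On elicitable risk measures.
\emph{Quantitative Finance}, 15(5):725--733, 2015.

\bibitem{CDS11}
K.~Chatterjee, L.~Doyen, and R.~Singh.
On memoryless quantitative objectives.
In \emph{Proc. of FCT}, 2011. arXiv:1104.3211.

\bibitem{Chen96}
Z.~Chen.
Conditional $L_p$-quantiles and their application to the testing of symmetry in
non-parametric regression.
\emph{Statistics \& Probability Letters}, 29(2):107--115, 1996.

\bibitem{CN06}
T.~Colcombet and D.~Niwi\'nski.
On the positional determinacy of edge-labeled games.
\emph{Theoretical Computer Science}, 352:190--196, 2006.

\bibitem{EM79}
A.~Ehrenfeucht and J.~Mycielski.
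Positional strategies for mean payoff games.
\emph{International Journal of Game Theory}, 8(2):109--113, 1979.

\bibitem{Fuchs63}
L.~Fuchs.
\emph{Partially Ordered Algebraic Systems}.
Pergamon Press, 1963.

\bibitem{GZ05}
H.~Gimbert and W.~Zielonka.
Games where you can play optimally without any memory.
In \emph{Proc. of CONCUR}, pages 428--442, 2005.

\bibitem{GZ16}
H.~Gimbert and W.~Zielonka.
Pure and stationary optimal strategies in perfect-information stochastic games with
global preferences.
arXiv:1611.08487, 2016.

\bibitem{Koz21}
A.~Kozachinskiy.
Continuous positional payoffs.
In \emph{Proc. of CONCUR}, 2021. Full version: arXiv:2012.09047.

\bibitem{Koz22}
A.~Kozachinskiy.
Energy games over totally ordered groups.
arXiv:2205.04508, 2022.

\bibitem{MS97}
U.~Martin and E.~Scott.
The order types of termination orderings on monadic terms, strings and multisets.
\emph{Journal of Symbolic Logic}, 62(2):624--635, 1997.

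\bibitem{Pal82}
Zs.~P\'ales.
Characterization of quasideviation means.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 40:243--260, 1982.

\bibitem{SS98}
Z.~Safra and U.~Segal.
Constant risk aversion.
\emph{Journal of Economic Theory}, 83(1):19--42, 1998.

\bibitem{Sha53}
L.~S. Shapley.
Stochastic games.
\emph{Proceedings of the National Academy of Sciences USA}, 39:1095--1100, 1953.

\bibitem{Wak08}
K.~Wakai.
A model of utility smoothing.
\emph{Econometrica}, 76(1):137--153, 2008.

\end{thebibliography}

\end{document}
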